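\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Alignment Growth in Learnable Direction Sampling:\\ A Short Proof via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-order methods are slow in high dimension because a random direction is nearly orthogonal to the gradient. Parfenov et al.\ (2026) proposed to learn the mean of the sampling distribution. Their main theorem states that each iteration of the resulting method increases the expected alignment with the gradient, and its proof uses Hessian bounds, a truncated Taylor expansion and two concentration inequalities. In this work, we give a one-page proof based on the distance from a point to a line and on rotational symmetry. It yields a larger increment and allows a noise level of order $d^{-1/2}$ in place of $d^{-3/2}$. We also show that the printed statement omits a necessary condition: the policy step cannot be arbitrarily small relative to the model step. This condition holds for the step sizes used in the original convergence results.
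\end{abstract}

\section{Introduction}

Zero-order (ZO) methods make it possible to fine-tune a large language model with forward passes alone \citep{malladi}. They approach the problem
\[
\min_{x\in\R^d} f(x)
\]
by estimating the derivative of $f$ along a random direction and moving along that direction. For an isotropic direction, the squared cosine of its angle with the gradient has mean $1/d$. This accounts for the factor $d$ in the classical rates \citep{nesterov}.

\citet{parfenov} introduced Learnable Direction Sampling Descent (\texttt{LDSD}), which draws the direction from $\mathcal N(\mu,\varepsilon^2I)$ and trains the \emph{policy} $\mu$ by gradient ascent on the expected squared cosine. Their analysis rests on their Theorem~1, which says that this quantity grows at each iteration although the gradient of $f$ keeps turning.

The difficult part is to bound from below the gain of the ascent step. The original proof, the only one we know of, first establishes smoothness of the objective by integrating by parts twice and estimating a singular Hessian. It then bounds the policy gradient from below by splitting a Gaussian integral into two regions. One region needs Gaussian concentration, and the other needs a Taylor expansion and the Laurent--Massart inequalities. We show that none of these tools is required.

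We contribute the following:
\begin{itemize}
\item We give a short, self-contained proof of a stronger one-step inequality (Theorem~\ref{th:main}). The main theorem of \citet{parfenov} follows by substitution (Corollary~\ref{cor:source}).
\item We show that a relation between the two step sizes, which the original argument uses but the original statement omits, cannot be dropped (Proposition~\ref{prop:necessary}).
\item We deduce from Theorem~\ref{th:main} the dimension-free convergence rate for which the original theorem was designed (Lemmas~\ref{lem:multi} and~\ref{lem:rate}).
\end{itemize}

\section{Related Work}

\subsection{Gradient alignment in ZO optimization}

\citet{meier} track the squared cosine between a gradient estimate and the true gradient when past descent directions are reused. \citet{cheng} turn this quantity into convergence rates for smooth convex problems, and they bound the alignment lost in one model step. The descent inequality in our Lemma~\ref{lem:rate} is theirs. \citet{ryabchenko} treat non-convex problems in which directional hints are supplied externally.

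The closest work is \citet{parfenov}. The algorithm and the theorem we reprove are theirs. We also keep their division of an iteration into a loss from the model step and a gain from the policy step, and our Step~I is a shortened form of their first step.

\subsection{Ratios of quadratic forms}

Writing a ratio as a maximum of quadratics is known in fractional programming as the quadratic transform \citep{shen}. Our least-squares bound on the squared cosine is an instance of it.

The normalization of a vector with law $\mathcal N(\mu,\varepsilon^2I)$ has the projected normal distribution. Its second moment matrix is a combination of $\mu\mu^\top$ and $I$, with coefficients that \citet{herrera} express through hypergeometric functions. The expected alignment computed by \citet{meier} and \citet{cheng} for their estimator has the same form.

In contrast to the original analysis of \texttt{LDSD}, ours is built on these two known ideas. The first replaces the Hessian estimate, and the second replaces the expansion of the policy gradient. We derive both in the few lines we need, without special functions.

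\section{Algorithm and Theoretical Analysis}

\subsection{Notation and Assumptions}

The norm $\|\cdot\|$ is Euclidean, $\overline u=u/\|u\|$, and $\angle(p,u)\in[0,\pi]$ is the angle between two non-zero vectors.

\begin{assumption}\label{ass:lip}
The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz on $\R^d$, with $L>0$.
\end{assumption}

\begin{assumption}\label{ass:min}
The function $f$ attains its minimum at a point $x^*$.
\end{assumption}

Assumption~\ref{ass:min} is used only in Lemma~\ref{lem:rate}. Fix $\varepsilon>0$. For a unit vector $a$, put
\[
F_a(\mu)=\E_{v\sim\mathcal N(\mu,\varepsilon^2I)}\big[\ip{a}{\overline v}^2\big].
\]
As the convolution of a bounded function with a Gaussian density, $F_a$ is smooth on $\R^d$.

\subsection{Theoretical Algorithm}

\begin{algorithm}[h]
\caption{\texttt{LDSD} \citep{parfenov}}\label{alg:ldsd}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$ with $\nabla f(x^0)\neq0$, policy $\mu^0\neq0$, noise level $\varepsilon>0$, horizon $T$.
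\For{$t=0,\dots,T-1$}
\State Draw $v^t\sim\mathcal N(\mu^t,\varepsilon^2I)$
\State $\mu^{t+1}=\mu^t+\gamma_\mu^t\,\nabla F_{\overline{\nabla f(x^t)}}(\mu^t)$ \Comment{policy step}
\State $x^{t+1}=x^t-\gamma_x^t\,\ip{\overline{v^t}}{\nabla f(x^t)}\,\overline{v^t}$ \Comment{model step}
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:ldsd}, let $\mathcal F^{t-1}$ be the history before $v^t$ is drawn. It determines $x^t$, $\mu^t$ and the step sizes $\gamma_x^t,\gamma_\mu^t\ge0$. The \emph{gradient alignment} and its conditional expectation are
\[
C^t=\ip{\overline{v^t}}{\overline{\nabla f(x^t)}}^2,
\qquad
A^t=\E[C^t\mid\mathcal F^{t-1}]=F_{\overline{\nabla f(x^t)}}(\mu^t).
\]
This is the conditioning used in the proofs of \citet{parfenov}. A statement about iteration $t$ presupposes that $\mu^t$ and $\nabla f(x^t)$ are non-zero, and inequalities between random variables hold almost surely. We write
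\[
\beta^t=\angle(\mu^t,\nabla f(x^t)),\qquad
h^t=\frac{\gamma_\mu^t}{\|\mu^t\|^2},\qquad
q^t=\cos\beta^t\,(1-\cos\beta^t).
\]

\subsection{The dynamics of gradient alignment}

Our main result keeps the gain and the loss of one iteration separate. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass:lip} holds, $d\ge4$, and
\[
\varepsilon\le\frac{\|\mu^t\|}{2\sqrt d},\qquad
\gamma_\mu^t\le\frac{\|\mu^t\|^2}{4},\qquad
\gamma_x^t<\frac1L .
\]
Then $\nabla f(x^{t+1})\ne0$ and
\begin{equation}\label{eq:main}
A^{t+1}\ \ge\ A^t+\frac{h^t}{2}\cos^2\beta^t\,\sin^2\beta^t-L\gamma_x^t .
\end{equation}
\end{theorem}

\paragraph{Intuition.}
For a unit vector $a$, the misalignment $1-\ip{a}{\overline v}^2$ equals $\min_s\|a-sv\|^2$. If we move $v$ and keep the old minimizer $s$, we get a quadratic lower bound on the alignment that holds everywhere. Its average guarantees progress for gradient ascent. To see that the policy gradient is large, we look only at rotations of $\mu$. On a sphere centered at the origin, $F_a$ is exactly an affine function of $\cos^2\angle(\mu,a)$, so no expansion in $\varepsilon$ is needed.

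\medskip
We now compare with Theorem~1 of \citet{parfenov}. With the explicit constants of their appendix, it assumes Assumption~\ref{ass:lip} and
\begin{equation}\label{eq:source-hyp}
d\ge16,\qquad
\varepsilon\le\frac{q^t\|\mu^t\|}{480\,d^{3/2}},\qquad
h^t\le\frac1{640},\qquad
L\gamma_x^t\le\frac{(q^t)^2}{3\cdot2^{12}\cdot5^2},
\end{equation}
and concludes that
\begin{equation}\label{eq:source-concl}
A^{t+1}\ \ge\ A^t+\gamma_\mu^t\left(\frac{q^t}{24\|\mu^t\|}\right)^2 .
\end{equation}
(It is printed with an equality sign, but it is called an inequality and is derived from lower bounds.) Conditions \eqref{eq:source-hyp} allow $h^t\to0$ with $\gamma_x^t$ fixed. In that limit \eqref{eq:source-concl} is false, even in expectation and whatever the numerical constants.

\begin{proposition}\label{prop:necessary}
Let $d\ge4$, $f(x)=\frac L2\|x\|^2$, $\mu^0=e_1$ and $x^0=e_1+e_2$, so that $\beta^0=\pi/4$. Fix step sizes with $0<L\gamma_x^0<1$ and $h^0\le L\gamma_x^0/3$. Then $\E[A^1]<A^0$ for all sufficiently small $\varepsilon>0$.
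\end{proposition}

A valid statement therefore needs a condition of the type $L\gamma_x^t=\mathcal O(h^t)$. With it, we recover the original theorem with an increment $144$ times larger.

\begin{corollary}[Main theorem of \citealp{parfenov}]\label{cor:source}
Suppose that Assumption~\ref{ass:lip} and \eqref{eq:source-hyp} hold. Then \eqref{eq:main} holds. If, in addition,
\[
\text{\rm(a)}\quad h^t\ge\frac1{76800}
\qquad\text{or}\qquad
\text{\rm(b)}\quad L\gamma_x^t\le\frac{h^t(q^t)^2}{4},
\]
then
\[
A^{t+1}\ \ge\ A^t+\gamma_\mu^t\left(\frac{q^t}{2\|\mu^t\|}\right)^2,
\]
and in particular \eqref{eq:source-concl} holds.
\end{corollary}

Case (a) contains $h^t=1/640$, the value used in the convergence results of \citet{parfenov}, with the full ranges of $\varepsilon$ and $\gamma_x^t$ in \eqref{eq:source-hyp}. Case (b) contains every choice of parameters for which their argument closes. Indeed, its last step absorbs a loss of about $4L\gamma_x^t$ into a term $h^t(q^t)^2/576$, which requires more than (b).

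Theorem~\ref{th:main} is easy to iterate because its hypotheses do not involve $\beta^t$.

\begin{lemma}\label{lem:multi}
Suppose that Assumption~\ref{ass:lip} holds, $d\ge4$, $\delta\in(0,\frac12]$ and $h\in(0,\frac14]$. Run Algorithm~\ref{alg:ldsd} with $h^t=h$ and $\gamma_x^t=\gamma_x\in(0,\frac{h\delta}{16L}]$. If $A^0\ge\delta$ and $8d\varepsilon^2\le\delta\|\mu^t\|^2$ for all $t$, then
\[
A^t\ \ge\ B^t:=\min\left\{A^0+\frac{th\delta}{8},\ 1-\delta\right\}\qquad\text{for all }t.
\]
When $\delta\ge1/d$, it suffices to assume the condition on $\|\mu^t\|$ at $t=0$.
\end{lemma}

\subsection{Convergence Guarantees}

The next lemma gives guarantees of the two kinds considered by \citet{parfenov}: a weighted bound for a general initial policy, and an unweighted bound for a policy that starts along the gradient.

\begin{lemma}\label{lem:rate}
Suppose that Assumptions~\ref{ass:lip} and~\ref{ass:min} hold and $d\ge4$. Under the hypotheses of Lemma~\ref{lem:multi},
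\[
\frac1T\sum_{t=0}^{T-1}B^t\,\E\|\nabla f(x^t)\|^2\le\frac{2\,(f(x^0)-f(x^*))}{T\gamma_x}.
\]
In particular, let $\mu^0$ be collinear with $\nabla f(x^0)$, and let $\varepsilon\le\frac{\|\mu^0\|}{4\sqrt d}$, $h^t=h\le\frac14$ and $0<\gamma_x\le\frac{h}{32L}$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x^t)\|^2\le\frac{4\,(f(x^0)-f(x^*))}{T\gamma_x}.
\]
\end{lemma}

\paragraph{Discussion.}
The second bound is the dimension-free rate of \citet{parfenov}. Here $\varepsilon$ is chosen from $\|\mu^0\|$ alone, whereas their choice depends on $\min_t\|\mu^t\|$. Like theirs, our results concern the exact policy gradient, which depends on the direction of $\nabla f(x^t)$. They count iterations of Algorithm~\ref{alg:ldsd} and do not bound the number of function evaluations needed to implement it.

\section{Conclusion}

Alignment growth for \texttt{LDSD} follows from a least-squares bound and the rotational symmetry of Gaussian noise. This argument removes the Hessian, Taylor and concentration estimates from the original proof and covers a wider range of parameters. It also makes explicit the relation between the two step sizes that the result requires.

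\appendix

\section{Missing proofs}\label{sec:proofs}

We use two facts of Euclidean geometry. First, for non-zero $p$ and $u$, the distance from $p$ to the line $\R u$ is $\|p\|\sin\angle(p,u)$. That is,
\begin{equation}\label{eq:ls}
\|p\|\sin\angle(p,u)\le\|p-su\|\quad\text{for all }s\in\R,
\quad\text{with equality at }s=\frac{\ip pu}{\|u\|^2}.
\end{equation}
Second, for unit vectors $a,b,u$,
\begin{equation}\label{eq:proj}
\big|\ip au^2-\ip bu^2\big|\le\sin\angle(a,b).
\end{equation}
Indeed, the symmetric matrix $aa^\top-bb^\top$ has rank at most two, trace zero and squared Frobenius norm $2-2\ip ab^2$. Its extreme eigenvalues are therefore $\pm\sin\angle(a,b)$.

\subsection{One iteration}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
We drop the index $t$ from $\mu,\beta,h,\gamma_x,\gamma_\mu$. Replacing $(\mu,\varepsilon,\gamma_\mu)$ by $(k\mu,k\varepsilon,k^2\gamma_\mu)$ with $k>0$ multiplies $\mu^{t+1}$ by $k$ and changes neither $h$ nor the alignments. So we may assume $\|\mu\|=1$. Put
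\[
a=\overline{\nabla f(x^t)},\qquad F=F_a,\qquad g=\nabla F(\mu).
\]
Then $A^t=F(\mu)$ and $\mu^{t+1}=\mu+hg$.

\medskip\noindent\textbf{STEP I: the model step loses at most $L\gamma_x$.}
Assumption~\ref{ass:lip} gives
\[
\|\nabla f(x^{t+1})-\nabla f(x^t)\|\le L\gamma_x\|\nabla f(x^t)\|.
\]
Hence $\nabla f(x^{t+1})\neq0$, and by \eqref{eq:ls} with $s=1$ the sine of the angle between the two gradients is at most $L\gamma_x$. Averaging \eqref{eq:proj} over $u=\overline{v^{t+1}}$ yields
\begin{equation}\label{eq:step1}
A^{t+1}\ge F(\mu+hg)-L\gamma_x .
\end{equation}

\medskip\noindent\textbf{STEP II: the policy step gains at least $\frac h2\|g\|^2$.}
Let $v=\mu+\varepsilon z$ with $z\sim\mathcal N(0,I)$, and write $z=z_1\mu+z_\perp$ with $z_\perp\perp\mu$. Expectations below are over $z$. By \eqref{eq:ls} with $s=1$,
\begin{equation}\label{eq:sine}
\frac{\varepsilon^2\|z_\perp\|^2}{\|v\|^2}=\sin^2\angle(\mu,v)\le\varepsilon^2\|z\|^2 .
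\end{equation}
Since $z_1$ is independent of $\|z_\perp\|^2\sim\chi^2_{d-1}$, and $\E[1/\chi^2_{d-1}]=1/(d-3)$, we get
\begin{equation}\label{eq:inverse}
\E\frac1{\|v\|^2}\le\E\frac{\|z\|^2}{\|z_\perp\|^2}=1+\frac1{d-3}\le2 .
\end{equation}
Now take $s=\ip av/\|v\|^2$, so that $s^2\le\|v\|^{-2}$ and $\|a-sv\|^2=1-\ip a{\overline v}^2\le1$. For every fixed $w\in\R^d$, \eqref{eq:ls} gives
\[
\ip a{\overline{v+w}}^2\ \ge\ 1-\|a-s(v+w)\|^2
=\ip a{\overline v}^2+2s\ip{a-sv}{w}-s^2\|w\|^2 .
\]
By \eqref{eq:inverse} every term is integrable, and with $G=2\,\E[s(a-sv)]$ we obtain
\[
F(\mu+w)\ge F(\mu)+\ip Gw-2\|w\|^2 .
\]
The two sides are smooth in $w$ and equal at $w=0$, so their gradients agree there: $G=g$. Taking $w=hg$ and using $h\le\frac14$ gives
\begin{equation}\label{eq:step2}
F(\mu+hg)\ge F(\mu)+\frac h2\|g\|^2 .
\end{equation}

\medskip\noindent\textbf{STEP III: $\|g\|\ge|\cos\beta\sin\beta|$.}
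Let $\sigma=\E\sin^2\angle(\mu,v)$. By \eqref{eq:sine}, $\sigma\le d\varepsilon^2\le\frac14$. Write $a=\mu\cos\beta+e\sin\beta$ with a unit vector $e\perp\mu$. The law of $\overline v$ is invariant under orthogonal maps that fix $\mu$. Hence $\E[\ip\mu{\overline v}\ip e{\overline v}]=0$ and $\E\ip e{\overline v}^2=\sigma/(d-1)$, so
\begin{equation}\label{eq:exact}
F(\mu)=(1-\sigma)\cos^2\beta+\frac{\sigma}{d-1}\sin^2\beta
=\frac1d+\lambda\Big(\cos^2\beta-\frac1d\Big),
\qquad \lambda:=1-\frac{d\sigma}{d-1}.
\end{equation}
Here $\lambda\ge\frac12$. By rotational invariance, \eqref{eq:exact} holds with the same $\lambda$ for every unit mean vector. Therefore
\[
F(\mu\cos\phi+e\sin\phi)=\frac1d+\lambda\Big(\cos^2(\beta-\phi)-\frac1d\Big)\qquad\text{for all }\phi\in\R.
\]
Differentiating at $\phi=0$ gives $\ip ge=2\lambda\cos\beta\sin\beta$, and so $\|g\|\ge|\cos\beta\sin\beta|$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves \eqref{eq:main}.
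\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:source}}]
Since $\varepsilon>0$, \eqref{eq:source-hyp} forces $q^t>0$. Thus $0<\cos\beta^t<1$ and $q^t\le\frac14$, and Theorem~\ref{th:main} applies. On this range $\sin\beta^t\ge1-\cos\beta^t$, so
\[
A^{t+1}-A^t\ge\tfrac12h^t(q^t)^2-L\gamma_x^t .
\]
Under (b) the right-hand side is at least $\frac14h^t(q^t)^2$, as claimed. Finally, (a) and \eqref{eq:source-hyp} imply (b), because $3\cdot2^{12}\cdot5^2=4\cdot76800$.
\end{proof}

\subsection{Necessity of a relation between the step sizes}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:necessary}}]
Put $\eta=L\gamma_x^0$. In the notation of Step~II, $2|s|\,\|a-sv\|=|\sin(2\angle(a,v))|/\|v\|$. Hence $\|g\|\le\E\|v\|^{-1}\le\sqrt2$ by \eqref{eq:inverse}, and $\|\mu^1-e_1\|\le\sqrt2\,h^0$.

By \eqref{eq:proj} and \eqref{eq:ls}, $|\ip b{\overline u}^2-\ip b{e_1}^2|\le\|u-e_1\|$ for every unit $b$ and every $u\ne0$. Averaging over $u=v^0$ and over $u=v^1$ gives, respectively,
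\[
A^0\ge\frac12-\varepsilon\sqrt d,
\qquad
A^1\le\ip{\overline{x^1}}{e_1}^2+\sqrt2\,h^0+\varepsilon\sqrt d .
\]
Write $v^0=e_1+\varepsilon z$ and let $\varepsilon\to0$. For each $z$ we have $x^1\to(1-\eta)e_1+e_2$, so by bounded convergence
\begin{align*}
\limsup_{\varepsilon\to0}\big(\E[A^1]-A^0\big)
&\le\frac{(1-\eta)^2}{1+(1-\eta)^2}-\frac12+\sqrt2\,h^0\\
&=-\frac\eta2\cdot\frac{1+(1-\eta)}{1+(1-\eta)^2}+\sqrt2\,h^0
\ \le\ -\frac\eta2+\frac{\sqrt2\,\eta}3\ <\ 0.\qedhere
\end{align*}
\end{proof}

\subsection{Many iterations}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:multi}}]
Theorem~\ref{th:main} applies at every iteration. After rescaling, \eqref{eq:exact} gives
\[
|A^t-\cos^2\beta^t|\le\sigma\le d\varepsilon^2/\|\mu^t\|^2\le\delta/8 .
\]
Since $y(1-y)$ is $1$-Lipschitz on $[0,1]$, \eqref{eq:main} implies
\[
A^{t+1}\ge\Phi(A^t),\qquad \Phi(y):=y+\frac h2\,y(1-y)-\frac{h\delta}8 .
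\]
The function $\Phi$ is increasing on $[0,1]$, and $\Phi(y)\ge y+h\delta/8$ on $[\delta,1-\delta]$. This interval contains every $B^t$. Thus $A^t\ge B^t$ implies $A^{t+1}\ge\Phi(B^t)\ge B^{t+1}$, and the first claim follows by induction.

For $\delta\ge1/d$ we add $\|\mu^t\|\ge\|\mu^0\|$ to the induction hypothesis. The identity \eqref{eq:exact} uses only symmetry. It therefore holds at each point $r\overline{\mu^t}$, $r>0$, with
\[
\sigma=\sigma(r)=\E\,\frac{\varepsilon^2\|z_\perp\|^2}{(r+\varepsilon z_1)^2+\varepsilon^2\|z_\perp\|^2}.
\]
For every $y\ge0$, the probability $\Pr(|r+\varepsilon z_1|\le y)$ is non-increasing in $r$. So $\sigma(r)$ is non-increasing and $\lambda(r)$ is non-decreasing. From $A^t\ge\delta\ge1/d$ and $\lambda(\|\mu^t\|)>0$ we get $\cos^2\beta^t\ge1/d$. By \eqref{eq:exact}, $F(r\overline{\mu^t})$ is then non-decreasing in $r$. Hence $\ip{\nabla F(\mu^t)}{\mu^t}\ge0$, and $\|\mu^{t+1}\|\ge\|\mu^t\|$.
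\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rate}}]
Assumption~\ref{ass:lip} gives $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2$. Since $L\gamma_x\le1$, the model step satisfies
\[
f(x^{t+1})\le f(x^t)-\frac{\gamma_x}2\,C^t\,\|\nabla f(x^t)\|^2 .
\]
Condition on $\mathcal F^{t-1}$, use $A^t\ge B^t$, take expectations and sum over $t$. With $f(x^T)\ge f(x^*)$, this gives the first bound.

For the second bound take $\delta=\frac12\ge\frac1d$. Then $8d\varepsilon^2\le\delta\|\mu^0\|^2$ and $\gamma_x\le\frac{h\delta}{16L}$, and \eqref{eq:exact} gives $A^0=1-\sigma\ge\frac{15}{16}$. So Lemma~\ref{lem:multi} applies with $B^t=\frac12$ for all $t$.
\end{proof}

\end{document}
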